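\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\makeatletter
\renewcommand{\subsection}{\@startsection{subsection}{2}{0mm}{\baselineskip}{-0.25cm}{\normalfont\normalsize\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\ud}{\mathrm d}
\newcommand{\kl}{\underline k}
\newcommand{\ku}{\overline k}
\newcommand{\cu}{c^{\mathrm{up}}}
\newcommand{\cd}{c^{\mathrm{down}}}

\begin{document}

\title{When Is Price Impact Profitable?\\ Sharp Bounds for Liquidation under Partial Information}
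\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a risk-neutral seller in the point process model of Colaneri, Eksi, Frey and Sz\"olgyenyi. Selling adds downward price ticks of relative size $\theta$, at a rate that depends on a hidden Markov chain, and unsold shares are worthless. Since these ticks carry information, permanent price impact can increase the liquidation value. We study the largest possible ratio of the values with and without impact. For two hidden states and linear impact we compute it exactly, in terms of a CUSUM statistic. In particular, impact is profitable in some market if and only if the smaller impact coefficient is less than $1-\theta$ times the larger one. For $K$ states we bound the ratio by means of a truncated exponential series. If the impact coefficients range over a fixed interval of positive numbers, the largest ratio has order $\theta^{1-K}$ as $\theta\to0$. The upper bounds hold uniformly over drifts and switching rates. The markets that approach them have large drifts and small temporary impact.
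\end{abstract}

\section{Introduction}

In the theory of optimal execution, price impact is a cost. A trader with a large position depresses the price at which she sells, so one expects her to receive less per share than a trader who can sell at the best moment without moving the market. Under partial information there is a second effect. If the reaction of the price depends on the unknown state of the market, then every sale is an experiment, and the large trader learns something that the small trader does not. In this paper we ask whether this can outweigh the cost of impact, and by how much.

The question is suggested by the model of Colaneri, Eksi, Frey and Sz\"olgyenyi \cite{CEFS}. In their main example the price moves by a proportional tick $\theta$, and selling at rate $\nu$ changes the intensity of downward ticks in the hidden state $i\in\{1,2\}$ from $\cd_i$ to $(1+a\nu)\cd_i$. Cost and information therefore arrive in the same unit: an additional tick destroys the fraction $\theta$ of the remaining position, and it is one more observation of the chain. Let $V(w)$ be the optimal liquidation value of $w$ shares, where unsold shares are worthless, and let $v$ be the value per share for a trader without price impact. We call $V(w)/(wv)$ the \emph{block premium}. Impact is \emph{profitable} if the premium exceeds one.

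Our first result solves the problem for this example. Given $\theta$, $a$, $\cd_1<\cd_2$ and $w$, we find the supremum of the premium over all other parameters (Theorem~\ref{thm:two}). It is approached by a trader who runs a CUSUM test on the ticks that follow her own sales. It follows that impact can be profitable precisely when
\[
(1-\theta)\,\cd_2>\cd_1 .
\]

Our second result concerns $K$ hidden states (Theorem~\ref{thm:K}). Suppose that selling adds between $\kl$ and $\ku$ downward ticks per share on average. Then
\begin{equation}\label{eq:intro}
V(w)\le v\int_0^w e^{-\theta\kl u}\sum_{j=0}^{K-1}\frac{\big((1-\theta)(\ku-\kl)u\big)^j}{j!}\,\ud u ,
\end{equation}
whatever the drifts, the generator of the chain and the horizon may be. When nonlinear impact is allowed, this bound is best possible for every $K$ if $\kl=0$, and for all $\kl$ in the limit $K\to\infty$. For fixed $K$ and $0<\kl<\ku$ it has the right order already for linear impact, and the largest premium is of order $\theta^{1-K}$. Thus each additional hidden state is worth one power of the inverse tick size.

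The main difficulty is that the trader decides when to experiment, while the chain keeps moving. Counting all paths that the chain might follow during her sales gives only the full exponential series in \eqref{eq:intro}. We represent the conditional laws of the hidden path, for all terminal times at once, by a system of lineages that coalesce backwards in time. This system does not depend on the ticks caused by the trader. We may therefore rank the states in advance by how long their descendants survive, and the ranking yields a triangular system of $K$ inequalities. For the lower bounds we construct time-homogeneous markets in which the trader, through the length of the pause after a sale, in effect chooses the state in which that sale took place.

We now discuss related work. Optimal execution with a hidden drift is studied by Casgrain and Jaimungal \cite{CJ} and by Dammann and Ferrari \cite{DF}. In these models the impact is known and trading does not improve the filter. In \cite{DF} the liquidation value is an integral of optimal stopping values at depressed prices, so the premium is at most one. Chevalier, Hafsi and Ly Vath \cite{CHL} treat hidden regimes with self-exciting order flow. Learning about liquidity or impact while trading appears in Hong and Rady \cite{HR} and Park and Van Roy \cite{PVR}, and learning by doing in the investment problem of Ekstr\"om et al.\ \cite{EKMT}. Rossi and Tinn \cite{RT} give an equilibrium model in which a large trader can infer more from prices than the rest of the market. We are not aware of earlier sharp bounds on the gain from one's own impact. In form, our results are prophet inequalities. The closest of these that we know is due to AmaniHamedani et al.\ \cite{AAIKS}, who show that with $K$ static hidden states and conditionally independent rewards the largest advantage of a prophet is of order $K$. Kim and Obara \cite{KO} compare exogenous experiments in hidden Markov stopping problems.

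Several of our tools are borrowed. We use the backward Markov property of the smoothing distribution (Anderson and Rhodes \cite{AR}), martingale duality for optimal stopping (Rogers \cite{Rogers}), and the CUSUM rule of Page \cite{Page}. The ranking is the one underlying the lookdown construction of Donnelly and Kurtz \cite{DK}. That an integral of maximal likelihoods measures the multiplicative value of a fixed experiment is known from the theory of maximal leakage, see Issa, Wagner and Kamath \cite{IWK}. The truncated series in \eqref{eq:intro} is a Poisson analogue of the bound of Ehrenfeucht and Haussler \cite{EH} on the size of decision trees of bounded rank.

Section~\ref{sec:model} describes the model and states the two theorems. Section~\ref{sec:filter} introduces the lineages. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:example} returns to the example of \cite{CEFS}. Two computations are deferred to the appendix.

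\section{The Model}\label{sec:model}

\subsection{Dynamics of the bid price.}
Fix a tick size $\theta\in(0,1)$. Let $Y$ be an unobserved Markov chain on $\cE=\{1,\dots,K\}$ with generator $Q=(q^{ij})$ and initial law $\pi_0$. The bid price satisfies $\ud S_t=S_{t-}\ud R_t$ and $S_0=1$, where $R$ is a pure jump process that has no jumps in common with $Y$. When the trader sells at rate $\nu_t$, the jump measure of $R$ has compensator $\eta(t,Y_{t-},\nu_t;\ud z)\,\ud t$.

\begin{assumption}\label{ass}
There are constants $0\le\kl\le\ku<\infty$ and a measurable function $k$ with values in $[\kl,\ku]$ such that
\[
\eta(t,i,\nu;\ud z)=\eta^0(t,i;\ud z)+\nu\,k(t,i,\nu)\,\delta_{-\theta}(\ud z).
\]
Moreover, $\eta^0(t,i;\ud z)=g(t,i,z)\eta^{\Q}(\ud z)$, where $\eta^{\Q}$ is a finite measure with compact support in $(-1,\infty)$, and $g$ is measurable, bounded and bounded away from zero.
\end{assumption}

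This assumption is in force throughout. We call the impact \emph{linear} if $k(t,i,\nu)=k_i$ depends on the state only.

\subsection{The liquidation problem.}
A strategy is a predictable functional $\nu$ of the path of $R$ with values in $[0,\nu^{\max}]$. It determines the law of $(Y,R)$, because the law of a marked point process is determined by its initial law and its compensator \cite[Theorem III.1.26]{JS}. Write $U_t=\int_0^t\nu_s\,\ud s$ for the volume sold. Given a horizon $T$, a discount rate $\rho\ge0$ and a temporary impact function $f\ge0$, set
\[
V(w)=\sup_{\nu:\,U_T\le w}\E\int_0^T e^{-\rho t}S_t\,\nu_t\,(1-f(\nu_t))\,\ud t .
\]
This is the problem of \cite{CEFS} with zero terminal value, as in the numerical study there. Note that $V$ is nondecreasing. We call the collection $(Q,\pi_0,\eta^0,k,T,\rho,f,\nu^{\max})$ a \emph{market}.

Let $R^0$ and $S^0$ be the return and the price for $\nu\equiv0$, and put $X_t=e^{-\rho t}S^0_t$. Our benchmark is
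\[
v=\sup_{\tau\le T}\E X_\tau\ \ge 1,
\]
where $\tau$ runs over the stopping times of $R^0$. A trader who has no impact and no limit on her speed obtains $wv$ for $w$ shares.

\begin{example}\label{ex:tick}
In a \emph{tick model} we have
\[
\eta^0(t,i;\ud z)=\cu_i\delta_{\theta}(\ud z)+\cd_i\delta_{-\theta}(\ud z),\qquad k_i=a\,\cd_i,\qquad f(\nu)=c_f\nu^\varsigma,
\]
with positive constants, and $\nu^{\max}$ is the maximizer of $\nu(1-f(\nu))$. By the \emph{two-state example} we mean the case $K=2$, $\cu_1>\cu_2$, $\cd_1<\cd_2$. This is Example~2.3 of \cite{CEFS}.
\end{example}

\subsection{Bounds on the value function.}
We begin with two states.

\begin{theorem}\label{thm:two}
Let $0<k_1<k_2$, let $\widetilde N$ be a Poisson process of rate $(1-\theta)k_1$, and put
\[
F(u)=e^{-\theta k_1u}\;\E\Big[\sup_{0\le x\le u}(k_2/k_1)^{\widetilde N_x}\,e^{-(k_2-k_1)x}\Big].
\]
\begin{itemize}
\item[(i)] In every market with two states and linear impact $(k_1,k_2)$ we have $V(w)\le v\int_0^wF(u)\,\ud u$ for all $w>0$.
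\item[(ii)] Fix $w,\varsigma,a,\cd_1,\cd_2$ with $a\cd_i=k_i$. Then the supremum of $V(w)/v$ over the remaining parameters $\cu_1,\cu_2,Q,\pi_0,T,\rho,c_f$ of the two-state example equals $\int_0^wF(u)\,\ud u$.
\end{itemize}
\end{theorem}

For general $K$, let $G_K(w)$ be the supremum of $V(w)/v$ over all markets with $K$ states that satisfy Assumption~\ref{ass} with the given $\theta,\kl,\ku$. Write $e_K(x)=\sum_{j=0}^{K-1}x^j/j!$.

\begin{theorem}\label{thm:K}
\begin{itemize}
\item[(i)] For all $K\ge1$ and $w>0$,
\begin{equation}\label{eq:main}
\int_0^we^{-\kl u}\,e_K\big((1-\theta)\ku u\big)\,\ud u\ \le\ G_K(w)\ \le\ \int_0^we^{-\theta\kl u}\,e_K\big((1-\theta)(\ku-\kl)u\big)\,\ud u .
\end{equation}
The two bounds coincide if $\kl=0$. For all $\kl$, both converge as $K\to\infty$ to $\int_0^we^{\gamma u}\ud u$, where $\gamma=(1-\theta)\ku-\kl$.
\item[(ii)] Let $0<\kl<\ku$. There are $c,C>0$, depending only on $K,\kl,\ku$, such that
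\[
c\,(w\wedge\theta^{-1})^K\le G_K(w)\le C\,(w\wedge\theta^{-1})^K\qquad\text{for all } w\ge1,\ \theta\le1/2 .
\]
The lower bound already holds for the supremum over tick models. In particular, the largest premium $\sup_{w>0}G_K(w)/w$ is of order $\theta^{1-K}$ as $\theta\to0$.
\end{itemize}
\end{theorem}

All markets used for the lower bounds are time-homogeneous. Those for \eqref{eq:main} have nonlinear impact.

\section{Partial Information and Lineages}\label{sec:filter}

In this section and the next we fix a market and a strategy with $U_T\le w$. Both $V(w)$ and $v$ are suprema of uniformly bounded linear functions of $\pi_0$, so they are continuous in $\pi_0$. For the upper bounds we may therefore assume that all entries of $\pi_0$ are positive.

\subsection{Reference probability.}
Under a measure $\PP^0$, let $(Y,R^0)$ have the law that corresponds to $\nu\equiv0$, and let $N$ be an independent Poisson process of rate one. We solve
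\[
R_t=R^0_t-\theta N_{U_t},\qquad U_t=\int_0^t\nu_s(R)\,\ud s,
\]
from one jump to the next, and we call the jumps of $N_U$ the \emph{own ticks}. The solution is a function of $R^0$ and $N$ only. For a fixed path of $R^0$, the event $\{U_t<x\}$ is determined by $N$ on $[0,x)$. Hence $U_t$ is a stopping time of $N$, and the own ticks have intensity $\nu_t$, also conditionally on $(Y,R^0)$.

For a path $y$ in $\cE$ put
\begin{equation}\label{eq:Z}
Z_t(y)=\prod_{\text{own ticks }s\le t}\big[(1-\theta)k(s,y_{s-},\nu_s)\big]\ \exp\Big(\int_0^t\big(1-k(s,y_s,\nu_s)\big)\nu_s\,\ud s\Big).
\end{equation}
All intensities are bounded. By Girsanov's theorem, $(1-\theta)^{-N_{U_t}}Z_t(Y)$ is the density process of a measure under which the own ticks have intensity $\nu_tk(t,Y_{t-},\nu_t)$ and the other compensators are unchanged. Under this measure $(Y,R)$ follows our model. Since $e^{-\rho t}S_t=X_t(1-\theta)^{N_{U_t}}$ and $f\ge0$, the expected revenue $J$ of the strategy satisfies
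\begin{equation}\label{eq:J}
J\le\E^0\int_0^TX_t\,Z_t(Y)\,\nu_t\,\ud t .
\end{equation}

\subsection{Lineages.}
We use the following form of time reversal. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:back}
Let $b$ be a bounded measurable function on $[0,T]\times\cE$, let $t_1,\dots,t_m\in(0,T]$, and let $g_1,\dots,g_m$ be positive functions on $\cE$. Suppose that $\pi_0$ has positive entries, and set
\[
\Lambda_t=\exp\Big(\int_0^tb(s,Y_s)\,\ud s\Big)\prod_{t_n\le t}g_n(Y_{t_n}),\qquad p^i_t=\E[\Lambda_t;Y_t=i]>0 .
\]
Under the probability measure with density $\Lambda_t1_{\{Y_t=i\}}/p_t^i$, the path of $Y$, read backwards from $t$, is a Markov chain started at $i$. At time $s$ it jumps from $i'$ to $j\ne i'$ at the rate
\begin{equation}\label{eq:rates}
a_s(i',j)=q^{ji'}p_s^j/p_s^{i'} .
\end{equation}
\end{lemma}

Fix a path of $R^0$ with jump times $t_n$, and take $b(s,i)=-\eta^0(s,i;\mathbb R)$ and $g_n(i)=g(t_n,i,\Delta R^0_{t_n})$. By Bayes' formula, the conditional law of $Y$ on $[0,t]$ given $R^0$ on $[0,t]$ has a density proportional to $\Lambda_t$. The rates \eqref{eq:rates} do not depend on $t$, so all these laws can be realized together, as follows.

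Given $R^0$, draw for each pair $i\neq j$ a Poisson process of \emph{arrows} $i\to j$ on $[0,T]$ with intensity $a_s(i,j)$, independently of each other and of $N$. Almost surely there are finitely many arrows, at distinct times. With an arrow $i\to j$ we associate the map $\Phi:\cE\to\cE$ that sends $i$ to $j$ and fixes the other states. The \emph{lineage} $y^{t,i}$ is the path on $[0,t]$ that ends in $i$, is constant between arrows, and satisfies $y_{s-}=\Phi(y_s)$ at an arrow. By Lemma~\ref{lem:back}, the conditional law of $Y$ on $[0,t]$ is a mixture of the laws of $y^{t,1},\dots,y^{t,K}$.

Put $Z^i_t=Z_t(y^{t,i})$ and $k^i_t=k(t,i,\nu_t)$. Almost surely no own tick coincides with an arrow. Thus $Z_0^i=1$ and
\begin{equation}\label{eq:dyn}
\begin{aligned}
Z^i_t&=Z^{\Phi(i)}_{t-}&&\text{at an arrow with map }\Phi,\\
Z^i_t&=(1-\theta)k^i_tZ^i_{t-}&&\text{at an own tick},\\
\ud Z^i_t&=(1-k^i_t)Z^i_t\,\nu_t\,\ud t&&\text{otherwise}.
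\end{aligned}
\end{equation}
We write $\E^N$ for the expectation over $N$ when $R^0$ and the arrows are held fixed. Let $\tau_u=\inf\{t\le T:U_t\ge u\}$, with $\inf\emptyset=\infty$.

\begin{proposition}\label{prop:red}
Let $\overline F$ be a measurable function. Suppose that for every path of $R^0$, every configuration of arrows as above and every $u\in(0,w]$,
\[
\E^N\big[\max_iZ^i_{\tau_u};\ \tau_u\le T\big]\le\overline F(u).
\]
Then $J\le v\int_0^w\overline F(u)\,\ud u$.
\end{proposition}

\begin{proof}
Let $\mathcal H_t$ be generated by the whole path of $N$ and by $R^0$ on $[0,t]$. The variables $X_t$ and $\nu_t$ and the functional $Z_t(\cdot)$ are $\mathcal H_t$-measurable. So is the average $\zeta_t$ of $\max_iZ^i_t$ over the arrows, because the rates $a_s$, $s\le t$, depend only on $R^0$ on $[0,t]$. The mixture representation gives $\E^0[Z_t(Y)\mid\mathcal H_t]\le\zeta_t$.

Since $\sup_tX_t$ is integrable, the Snell envelope of $X$ in the filtration of $R^0$ has a Doob--Meyer decomposition. Its martingale part $M$ satisfies $M\ge X>0$ and $\E^0M_T=v$. By independence, $M_t=\E^0[M_T\mid\mathcal H_t]$. Hence \eqref{eq:J} implies
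\[
J\le\E^0\int_0^TM_t\,\zeta_t\,\nu_t\,\ud t=\E^0\Big[M_T\int_0^T\zeta_t\,\nu_t\,\ud t\Big].
\]
Now $\int_0^T\max_iZ^i_t\,\nu_t\,\ud t=\int_0^w\max_iZ^i_{\tau_u}1_{\{\tau_u\le T\}}\,\ud u$, and $M_T$ depends only on $R^0$. Integrating first over $N$ gives the claim.
\end{proof}

\section{Block Premium I: Upper Bounds}\label{sec:upper}

In this section $R^0$, the arrows and $u\in(0,w]$ are fixed. The following ranking depends on future arrows. This does no harm, since it does not depend on $N$.

\begin{lemma}\label{lem:rank}
There are sets $I_1(t)\subset\dots\subset I_K(t)=\cE$ with $|I_l(t)|=l$, right-continuous in $t$ and constant between arrows, such that $\Phi(I_l(s))\subset I_l(s-)$ for all $l$ whenever an arrow with map $\Phi$ occurs at time $s$.
\end{lemma}

\begin{proof}
We define a list of the states backwards in time, and we let $I_l$ consist of its first $l$ entries. Start with any list at time $T$. If the list at an arrow is $i_1,\dots,i_K$, the list before the arrow is obtained from $\Phi(i_1),\dots,\Phi(i_K)$ by keeping only first occurrences and appending the missing state.
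\end{proof}

\subsection{Any number of states.}
We first prove the upper bounds in Theorem~\ref{thm:K}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:K}]
Put $A=\theta\kl$ and $B=(1-\theta)(\ku-\kl)$, and define
\[
H_l(t)=\max_{i\in I_l(t)}Z^i_t\quad(1\le l\le K),\qquad H_0=0 .
\]
By \eqref{eq:dyn} and Lemma~\ref{lem:rank}, no $H_l$ increases at an arrow.

Consider a time between arrows, and let $*$ be a state in $I_l$ with $Z^*=H_l$. Every other $i\in I_l$ satisfies $Z^i\le H_{l-1}$, because at least one of $i$ and $*$ belongs to $I_{l-1}$. Therefore
\begin{equation}\label{eq:key}
\max_{i\in I_l}k^i_tZ^i\le k^*_tH_l+(\ku-\kl)H_{l-1}.
\end{equation}
Between jumps, $H_l$ is absolutely continuous, with derivative $(1-k_t^*)H_l\nu_t$ for almost every $t$. Own ticks have intensity $\nu_t$ and move $H_l$ to $(1-\theta)\max_{i\in I_l}k_t^iZ^i$. By \eqref{eq:key}, the drift of $H_l$ between arrows is thus
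\begin{equation}\label{eq:drift}
\nu_t\Big[(1-\theta)\max_{i\in I_l}k_t^iZ^i-k_t^*H_l\Big]\le\nu_t\big[-AH_l+BH_{l-1}\big].
\end{equation}

Let $h_j(x)=e^{-Ax}(Bx)^j/j!$ and $h_{-1}=0$, so that $h_j'=-Ah_j+Bh_{j-1}$. For $t\le\tau_u\wedge T$ set
\[
\Psi_t=\sum_{j=0}^{K-1}h_j(u-U_t)\,H_{K-j}(t).
\]
The variation of the coefficients contributes $\nu_t\sum_jh_j(u-U_t)\,[AH_{K-j}-BH_{K-j-1}]$ to the drift of $\Psi$. By \eqref{eq:drift} the total drift is nonpositive, and $\Psi$ does not increase at arrows. Hence $\Psi$, stopped at $\tau_u$, is a nonnegative local supermartingale, and so a supermartingale. On $\{\tau_u\le T\}$ we have $\Psi_{\tau_u}=\max_iZ^i_{\tau_u}$, while $\Psi_0=e^{-Au}e_K(Bu)$. Proposition~\ref{prop:red} now gives the right inequality in \eqref{eq:main}.

The upper bound in (ii) follows from $\int_0^we^{-Au}u^j/j!\,\ud u\le(w\wedge A^{-1})^{j+1}$. For the last assertion of (ii), note also that $G_K(w)/w\le e^{\ku}$ for $w\le1$.
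\end{proof}

\subsection{Two states.}
For two states and linear impact we can replace $\Psi$ by a process that loses nothing.

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
For $x\le x'$ put
\begin{equation}\label{eq:ell}
\ell_i(x,x')=\big((1-\theta)k_i\big)^{N_{x'}-N_x}\,e^{(1-k_i)(x'-x)} .
\end{equation}
We claim that, for both choices of $(i,j)\in\{(1,2),(2,1)\}$,
\begin{equation}\label{eq:sym}
F(u)=\E\Big[\sup_{0\le x\le u}\ell_i(0,x)\,\ell_j(x,u)\Big].
\end{equation}
Indeed, $\ell_2(0,x)\ell_1(x,u)=\ell_1(0,u)(k_2/k_1)^{N_x}e^{-(k_2-k_1)x}$, and $e^{\theta k_1u}\ell_1(0,u)$ is the density of a Poisson process of rate $(1-\theta)k_1$ on $[0,u]$. This proves \eqref{eq:sym} for $(i,j)=(2,1)$. The other case follows by reflecting the points of $N$ in $[0,u]$, since the supremum takes both one-sided limits at each point into account.

For $z,z'\ge0$ define
\[
\psi_{ij}(x,z,z')=\E\max\Big\{z\sup_{0\le s\le x}\ell_i(0,s)\ell_j(s,x),\ z'\ell_j(0,x)\Big\}.
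\]
Then $\psi_{ij}(0,z,z')=z\vee z'$, and \eqref{eq:sym} gives
\begin{equation}\label{eq:psi}
\psi_{ij}(x,z,z')\ge zF(x)=\psi_{12}(x,z,z)=\psi_{21}(x,z,z).
\end{equation}
Let $\Psi_t=\psi_{ij}(u-U_t,Z^i_t,Z^j_t)$, where $I_1(t)=\{i\}$ and $j$ is the other state, and stop all processes at $\tau_u$.

At an arrow at time $s$, the map $\Phi$ is constant. By Lemma~\ref{lem:rank} its value is the state $i\in I_1(s-)$. So both components of $Z_s$ equal $Z^i_{s-}$, and \eqref{eq:psi} shows that $\Psi_s\le\Psi_{s-}$, whichever state is ranked first after the arrow.

Next let $s<s'$ be such that $(s,s')$ contains no arrow, and let $I_1=\{i\}$ on $[s,s')$. Then $\sigma=U_s\wedge u$ and $\sigma'=U_{s'}\wedge u$ are stopping times of $N$, and $Z^l_{s'-}=Z^l_s\,\ell_l(\sigma,\sigma')$ for $l=1,2$. By the strong Markov property, $\Psi_s$ is the conditional expectation of
\[
\max\Big\{Z^i_s\sup_{\sigma\le x\le u}\ell_i(\sigma,x)\ell_j(x,u),\ Z^j_s\,\ell_j(\sigma,u)\Big\}
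\]
given $N$ up to $\sigma$. Similarly, $\Psi_{s'-}$ is the conditional expectation, given $N$ up to $\sigma'$, of the same expression with the supremum restricted to $\sigma'\le x\le u$. Hence $\E^N\Psi_{s'-}\le\E^N\Psi_s$.

Together these two steps give $\E^N\Psi_{T}\le\Psi_0=F(u)$. Since $\Psi_T=\max_iZ^i_{\tau_u}$ on $\{\tau_u\le T\}$, Proposition~\ref{prop:red} applies with $\overline F=F$.
\end{proof}

\section{Block Premium II: Extremal Markets}\label{sec:lower}

All lower bounds come from one family of markets. In it the chain moves through the states $1,\dots,K$ in order, and the drifts compensate for the small probability of a late transition. When paths are weighted by the price at time $t$, the chain is close to time $t$ in state $K$, and it is in lower and lower states on longer and longer time scales before $t$. This picture is the same for every $t$.

\subsection{Cascade markets.}
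Fix a lot size $\delta>0$, a number $n$ of lots, $\varsigma>0$, and positive constants $\cd_1,\dots,\cd_K$. For $\varepsilon\in(0,1)$ put
\[
\Delta_j=\varepsilon^{2j},\qquad\lambda_1=0,\qquad\lambda_j=\varepsilon^{1-2j}\ \ (j\ge2),\qquad T=2n\Delta_1 .
\]
Let $q^{j-1,j}=\lambda_j/\varepsilon$ for $j\ge2$, and let the other off-diagonal entries of $Q$ vanish. Let $\pi_0^j$ be proportional to $\varepsilon^{K-j}$, and put $b_j=-q^{jj}-\lambda_j$. Then $\pi_0(Q+\operatorname{diag}b)=0$. Consequently,
\begin{equation}\label{eq:tilt}
\Lambda_t=\exp\Big(\int_0^tb_{Y_s}\ud s\Big)\quad\text{satisfies}\quad\E[\Lambda_t;Y_t=j]=\pi_0^j\quad\text{for all }t,j .
\end{equation}
By Lemma~\ref{lem:back}, under the probability measure with density $\Lambda_t$ the process $s\mapsto Y_{t-s}$ has initial law $\pi_0$, and its only jumps are from $j$ to $j-1$, at rate $\lambda_j$.

For a large number $L$, let $\eta^0$, $f$ and $\nu^{\max}$ be as in Example~\ref{ex:tick}, with
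\[
\cu_j=L+\cd_j+b_j/\theta,\qquad\rho=\theta L,\qquad c_f=1/L .
\]
The role of $L$ is to hide the drift in the noise of the upward ticks. Write $\overline c=\max\{1,\cd_1,\dots,\cd_K\}$.

\begin{lemma}\label{lem:v}
For fixed $\varepsilon$ we have $\limsup_{L\to\infty}v\le e^{\overline cT}$.
\end{lemma}

The proof is in Appendix~\ref{app}. The trader will use the selling rates $\nu^{(l)}=2^{K-l}\delta/\Delta_K$, $l\in\cE$, which are admissible for large $L$. We consider two types of impact:
\begin{itemize}
\item[(L)] $k(j,\nu)=k_j=a\,\cd_j$. This is a tick model, and we take $\ku\ge\max_jk_j$.
\item[(N)] $k(j,\nu)=\kl+(\ku-\kl)\min\{1,(\nu/\nu^{(j)}-1)^+\}$.
\end{itemize}
In both cases $\nu k(j,\nu)$ is continuous and nondecreasing in $\nu$, so the market belongs to the framework of \cite{CEFS}. The numbers $k_{j,l}=k(j,\nu^{(l)})$ do not depend on $\varepsilon$ or $L$. In case (N) they equal $\kl$ for $j\le l$ and $\ku$ for $j>l$.

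A \emph{rule} assigns a value $d_i\in\cE$ to each finite sequence $(\xi_1,\dots,\xi_i)$ of nonnegative integers, with $d_0=1$. It defines the following strategy, which starts at time $0$ and ends before $T$. The trader sells the $i$th lot at rate $\nu^{(d_{i-1})}$, counts the number $\xi_i$ of downward ticks during this sale, and then pauses for the time $\Delta_{d_i}$. Put
\begin{equation}\label{eq:W}
W_m=\sum_{\xi\in\mathbb N_0^m}\ \prod_{i=1}^m\omega\big(k_{j_i,d_{i-1}},\xi_i\big),\qquad j_i=\min\{d_i,\dots,d_m\},
\end{equation}
where $\omega(\kappa,\xi)=e^{-\kappa\delta}((1-\theta)\kappa\delta)^\xi/\xi!$ and $W_0=1$. Note that the state $j_i$ attributed to the $i$th lot may depend on $\xi_i$ and on later counts. This is why $W_m$ can exceed one.

\begin{proposition}\label{prop:cascade}
For both types of impact and for every rule,
\[
\liminf_{\varepsilon\to0}\ \liminf_{L\to\infty}\ \frac{V(n\delta)}{v}\ \ge\ \delta\,e^{-\theta\ku\delta}\sum_{m=0}^{n-1}W_m .
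\]
\end{proposition}

\begin{proof}
Fix $m<n$ and counts $\xi\in\mathbb N_0^m$. They determine the time intervals in which the first $m+1$ lots are sold. Let $t$ belong to the last of these intervals, and let $\Gamma$ be the event that $Y=j_i$ throughout the $i$th interval for every $i\le m$.

Each sale lasts at most $\Delta_K$. The distance from $t$ to any time in the $i$th interval therefore lies in $[\Delta_{j_i},2n\Delta_{j_i}]$. The reversed chain described after \eqref{eq:tilt} is in state $j$ throughout $[\Delta_j,2n\Delta_j]$ unless it does not start at $K$, or it needs longer than $\Delta_j$ to reach $j$, or its holding time in $j$ is at most $2n\Delta_j$. These events have probabilities at most $\varepsilon$, $\sum_{l>j}(\lambda_l\Delta_j)^{-1}\le K\varepsilon$ and $2n\varepsilon$. Hence
\begin{equation}\label{eq:Gamma}
\E[\Lambda_t;\Gamma]\ge1-n(1+K+2n)\varepsilon ,
\end{equation}
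uniformly in $\xi$ and $t$.

Now condition on $Y$. The strategy ignores upward ticks, so these are independent of the downward ticks. Together with discounting they contribute the factor $\exp\int_0^t(\theta\cu_{Y_s}-\rho)\ud s\ge\Lambda_t$ to the expected price. With probability at least $e^{-\overline cT}$ the process $R^0$ has no downward tick in $[0,T]$. Given this, and on $\Gamma$, the probability of the counts $\xi$, multiplied by $(1-\theta)^{\xi_1+\dots+\xi_m}$, is the product in \eqref{eq:W}. The own ticks in lot $m+1$ reduce the expected price by a further factor of at least $e^{-\theta\ku\delta}$.

We integrate over lot $m+1$, use \eqref{eq:Gamma}, and sum over $\xi$ and $m$. For small $\varepsilon$ and large $L$ this gives
\[
V(n\delta)\ge\big(1-f(\nu^{(1)})\big)\,e^{-\overline cT}\big(1-n(1+K+2n)\varepsilon\big)\,\delta e^{-\theta\ku\delta}\sum_{m<n}W_m .
\]
Since $f(\nu^{(1)})\to0$ as $L\to\infty$ and $T\to0$ as $\varepsilon\to0$, the claim follows from Lemma~\ref{lem:v}.
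\end{proof}

\subsection{Three selling rules.}
It remains to choose the rule. For two states the trader keeps selling as long as the CUSUM statistic points to the bad state, and she makes a long pause whenever it is reset.

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
Take $K=2$, impact of type (L) and $\delta=w/n$. Here $b_1=\varepsilon^{-4}$ and $b_2=-\varepsilon^{-3}$. Thus $\cu_1>\cu_2>0$ for small $\varepsilon$ and large $L$, and the market is an instance of the two-state example. Define
\[
C_0=1,\qquad C_i=\max\Big\{1,\ C_{i-1}\frac{\omega(k_2,\xi_i)}{\omega(k_1,\xi_i)}\Big\},
\]
and let $d_i=1$ if $C_i=1$ and $d_i=2$ otherwise. By induction, $C_m$ is the maximum over $0\le s\le m$ of $\prod_{s<i\le m}\omega(k_2,\xi_i)/\omega(k_1,\xi_i)$, and the maximum is attained at the last $s\le m$ with $d_s=1$. For this $s$ we have $j_i=1$ if $i\le s$ and $j_i=2$ if $i>s$. In the notation \eqref{eq:ell} we obtain
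\[
W_m=\sum_\xi\max_{0\le s\le m}\prod_{i\le s}\omega(k_1,\xi_i)\prod_{s<i\le m}\omega(k_2,\xi_i)
=\E\Big[\max_{0\le s\le m}\ell_1(0,s\delta)\,\ell_2(s\delta,m\delta)\Big].
\]
The paths of $N$ are right-continuous and almost surely continuous at a given $u$. Fatou's lemma and \eqref{eq:sym} therefore give $\liminf_{n\to\infty}W_{\lfloor u/\delta\rfloor}\ge F(u)$. Since $\delta\sum_{m<n}W_m=\int_0^wW_{\lfloor u/\delta\rfloor}\ud u$, Proposition~\ref{prop:cascade} and a second use of Fatou's lemma show that the supremum is at least $\int_0^wF(u)\,\ud u$. Part (i) gives equality.
\end{proof}

In the second rule, every tick makes the trader move to the next shorter time scale.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:K}(i)]
Take impact of type (N), $\cd_j=1$ and $\delta=w/n$. Let $d_i=\min\{K,\,d_{i-1}+1_{\{\xi_i\ge1\}}\}$. This sequence is nondecreasing, so $j_i=d_i$. In \eqref{eq:W} keep only those $\xi\in\{0,1\}^m$ that contain at most $K-1$ ones. For these, $k_{j_i,d_{i-1}}$ equals $\kl$ if $\xi_i=0$ and $\ku$ if $\xi_i=1$. Hence
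\[
W_m\ge\sum_{j=0}^{K-1}\binom mj\,e^{-(m-j)\kl\delta}\big((1-\theta)\ku\delta\,e^{-\ku\delta}\big)^j .
\]
For $m=\lfloor u/\delta\rfloor$ and $n\to\infty$ the right side tends to $e^{-\kl u}e_K((1-\theta)\ku u)$. We conclude with Proposition~\ref{prop:cascade} and Fatou's lemma.
\end{proof}

If $\kl>0$, this rule soon uses up the available time scales on false alarms. The third rule avoids this by means of sequential tests.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:K}(ii)]
Take $\delta=1$ and impact of type (L), with $k_1,\dots,k_K$ alternating between $\kl$ and $\ku$. All constants below depend only on $K,\kl,\ku$. Fix an integer $n_0\ge1$.

The trader passes through stages $1,\dots,K$. In stage $j<K$ she performs a series of tests. In each test she adds up, starting from zero, the log-likelihood ratios $\xi_i\log(k_{j+1}/k_j)-(k_{j+1}-k_j)$. After lot $i$ she acts as follows.
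\begin{itemize}
\item If the sum is nonpositive, she \emph{rejects}: she sets $d_i=j$ and begins a new test.
\item If the sum is positive and the test has used $n_0$ lots, she \emph{accepts}: she sets $d_i=j+1$ and enters stage $j+1$.
\item Otherwise she sets $d_i=K$ and continues the test.
\end{itemize}
In stage $K$ she always sets $d_i=K$. If stage $K$ has been reached after $m$ lots, then in \eqref{eq:W} we have $j_i=j$ for the lots of a rejecting test in stage $j$, $j_i=j+1$ for the lots of the accepting test in stage $j$, and $j_i=K$ for the lots in stage $K$.

Suppose that the counts in a test are independent Poisson variables with mean $k_j$. By Markov's inequality for the square root of the likelihood ratio, the sum of $l$ terms is positive with probability at most $\varrho^l$, where $\varrho=\exp(-\frac12(\ku^{1/2}-\kl^{1/2})^2)<1$. The test then has mean length at most $1/(1-\varrho)$, and it accepts with probability at most $\varrho^{n_0}$. If the mean is $k_{j+1}$, the sum is a random walk with positive drift, which stays positive forever with positive probability. The test then accepts with probability at least some constant $\alpha>0$.

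Let $r\in\{0,\dots,n_0-1\}^{K-1}$. Define a law $\PP_r$ on sequences of counts by letting the next count be Poisson with the following mean: $k_j$ during the first $r_j$ tests of a stage $j<K$, $k_{j+1}$ during later tests of that stage, and $k_K$ in stage $K$. Let $E_r$ be the event that stage $K$ is reached with exactly $r_j$ rejections in each stage $j$. The events $E_r$ are disjoint, and
\[
\PP_r(E_r)\ge(1-\varrho^{n_0})^{Kn_0}\alpha^{K-1}\ge c_0>0 .
\]
Let $\sigma$ be the number of lots sold before stage $K$. Then $\E_r[\sigma;E_r]\le Kn_0/(1-\varrho)+Kn_0$ and $\E_r[\xi_1+\dots+\xi_m]\le\ku m$. By Markov's inequality there are positive integers $D_1,D_2$ such that, for $D_1n_0\le m<2D_1n_0$,
\[
\PP_r\big(E_r,\ \sigma\le m,\ \xi_1+\dots+\xi_m\le D_2n_0\big)\ge c_0/2 .
\]
This event depends only on the first $m$ counts, and on it the $i$th count has been drawn with mean $k_{j_i}$. So for $\xi$ in this event the product in \eqref{eq:W} equals $(1-\theta)^{\xi_1+\dots+\xi_m}$ times the $\PP_r$-probability of $\xi$. Summing over $r$ gives
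\[
W_m\ge\tfrac12c_0\,n_0^{K-1}(1-\theta)^{D_2n_0},\qquad D_1n_0\le m<2D_1n_0 .
\]

If $w\wedge\theta^{-1}\ge2D_1$, choose $n_0=\lfloor(w\wedge\theta^{-1})/(2D_1)\rfloor$ and $n=2D_1n_0\le w$. Then $(1-\theta)^{n_0}\ge1/4$, and Proposition~\ref{prop:cascade} yields a lower bound of order $n_0^K$. If $w\wedge\theta^{-1}<2D_1$, it suffices to take $n=1$, which yields the lower bound $e^{-\ku}$.
\end{proof}

\section{The Two-State Example}\label{sec:example}

We finally draw the consequences for the example of \cite{CEFS}.

\begin{corollary}\label{cor}
Fix $\theta,\varsigma,a$ and $\cd_1<\cd_2$ in the two-state example, and put $k_i=a\cd_i$ and $r=\cd_2/\cd_1$.
\begin{itemize}
\item[(i)] The inventory $w$ and the remaining parameters can be chosen so that $V(w)>wv$ if and only if $(1-\theta)\cd_2>\cd_1$. For any such choice, $V$ is not concave.
\item[(ii)] The supremum of $V(w)/v$ over $w$ and the remaining parameters is $(1+\varphi)/(\theta k_2\varphi)$, where $\varphi$ is the unique positive solution of $(r-1)\varphi+(1-\theta)r^{-\varphi}=1$.
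\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $\gamma=(1-\theta)k_2-k_1$. By \eqref{eq:main}, $V(w)\le v\int_0^we^{\gamma u}\ud u$. This settles the case $\gamma\le0$. It also shows that $\limsup_{w\to0}V(w)/w\le v$, so a concave $V$ would satisfy $V(w)\le wv$ for all $w$. In \eqref{eq:sym} the supremum is at least $\ell_1(0,u)\vee\ell_2(0,u)$. Restricting to $N_u\le1$, we get
\[
F(u)\ge e^{-k_1u}+(1-\theta)k_2ue^{-k_2u}=1+\gamma u+O(u^2).
\]
If $\gamma>0$, then $\int_0^wF(u)\,\ud u>w$ for small $w$, and Theorem~\ref{thm:two}(ii) applies.

(ii) We have to compute $\int_0^\infty F(u)\,\ud u$. Formula \eqref{eq:sym} with $(i,j)=(1,2)$ gives
\[
F(u)=e^{-\theta k_2u}\,\E\exp\Big(\sup_{x\le u}\chi_x\Big),\qquad\chi_x=(k_2-k_1)x-\widehat N_x\log r,
\]
where $\widehat N$ is a Poisson process of rate $(1-\theta)k_2$. The L\'evy process $\chi$ has no positive jumps. Its supremum up to an independent exponential time of rate $\theta k_2$ is therefore exponentially distributed, and the parameter is the positive root $\lambda$ of $\log\E e^{\lambda\chi_1}=\theta k_2$, see \cite[Chapter VII, Corollary 2]{Bertoin}. This equation reads $(k_2-k_1)\lambda+(1-\theta)k_2r^{-\lambda}=k_2$. Its left side is convex, unbounded, and smaller than $k_2$ at $\lambda=0$ and $\lambda=1$. So there is a unique positive root, and it equals $1+\varphi$ with $\varphi>0$ as stated. Thus $\theta k_2\int_0^\infty F(u)\,\ud u=(1+\varphi)/\varphi$.
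\end{proof}

\paragraph{Size of the effect.}
The numerical study in \cite{CEFS} uses $\theta=0.001$, $\cd_1=900$ and $\cd_2=1000$. These values satisfy the condition in (i). The decreasing returns to scale found there are thus not a general property of the model, and they fail for suitable values of the other parameters. In (ii) one finds $\varphi\approx0.150$, so that the supremum is about $6.9/(\theta k_1)$. If the impact coefficient were $k_1$ in both states, with $\eta^0$ unchanged, \eqref{eq:main} would give $V(w)\le v/(\theta k_1)$ for every $w$. Making the impact in the bad state \emph{worse} by one ninth can therefore multiply the value of a large position by almost seven.

\paragraph{Scope of the results.}
These are statements about extremal markets. We do not claim that there is a premium for the full parameter set of \cite{CEFS}, or for calibrated parameters. By Proposition~2.4 of that paper and $v\ge1$, the premium in a tick model is at most $e^{\overline\eta T}$, where $\overline\eta=\max_i(\theta(\cu_i-\cd_i)-\rho)^+$. A large premium thus requires a large excess return over the horizon, and in the cascade markets it is earned on rare events. Finally, for $3\le K<\infty$ and $0<\kl<\ku$ we have determined the order of the largest premium, but not its exact value.

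\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:back}]
Put $a_s(i)=\sum_{j\ne i}a_s(i,j)$. Between the times $t_n$ the forward equation reads $\dot p_s^i=(q^{ii}+b(s,i)+a_s(i))\,p_s^i$, and at $t_n$ the number $p^i$ is multiplied by $g_n(i)$. Hence, for $s<s'$,
\begin{equation}\label{eq:hold}
\exp\Big(\int_s^{s'}\big(q^{ii}+b(x,i)\big)\ud x\Big)\prod_{s<t_n\le s'}g_n(i)=\frac{p^i_{s'}}{p^i_s}\exp\Big(-\int_s^{s'}a_x(i)\,\ud x\Big).
\end{equation}
Consider a path $y$ on $[0,t]$ that visits $i_0,\dots,i_l$ and jumps at $s_1<\dots<s_l$. Under the measure with density $\Lambda_t$, its density with respect to $\ud s_1\cdots\ud s_l$ is $\pi_0^{i_0}\prod_hq^{i_{h-1}i_h}$ times the left sides of \eqref{eq:hold} for all holding intervals. Inserting the right sides and collecting the factors $p$, we obtain
\[
p_t^{i_l}\ \prod_{h=1}^la_{s_h}(i_h,i_{h-1})\ \exp\Big(-\int_0^ta_s(y_s)\,\ud s\Big).
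\]
This is $p_t^{i_l}$ times the density of $y$ for the backward chain started at $i_l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:v}]
Under a measure $\Q$, let the upward and downward ticks be independent Poisson processes $N^+$ and $N^-$ of rates $(1+\theta)L$ and $1$, independent of $Y$. Put $\beta_j=\cu_j-L=\cd_j+b_j/\theta$, which does not depend on $L$, and
\[
D_t=\prod_{s\le t:\,\Delta N^+_s=1}\Big(1+\frac{\beta_{Y_s}}L\Big)\exp\Big(-(1+\theta)\int_0^t\beta_{Y_s}\ud s\Big).
\]
The product of $X_t=e^{-\theta Lt}(1+\theta)^{N^+_t}(1-\theta)^{N^-_t}$ and the density of the model without trading with respect to $\Q$ equals
\[
D_t\,\Lambda_t\prod_{s\le t:\,\Delta N^-_s=1}\big[(1-\theta)\cd_{Y_s}\big]\exp\Big(\int_0^t\big(1-(1-\theta)\cd_{Y_s}\big)\ud s\Big)\ \le\ D_t\,\Lambda_t\,e^T\,\overline c^{\,N^-_T}.
\]
For a stopping time $\tau\le T$ of the ticks it follows that
\[
\E X_\tau\le e^T\,\E^{\Q}\big[\Lambda_\tau\,\overline c^{\,N_T^-}\big]+e^{T(1+\max_j|b_j|)}\,\E^{\Q}\big[\overline c^{\,N_T^-}\big]\ \E^{\Q}\sup_{t\le T}|D_t-1| .
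\]
Under $\Q$ the pair $(\tau,N_T^-)$ is independent of $Y$, and $\E\Lambda_t=1$ for every $t$ by \eqref{eq:tilt}. So the first term equals $e^{\overline cT}$. Given $Y$, the process $D$ is a martingale with mean one and
\[
\E^{\Q}[D_T^2\mid Y]\le\exp\big((1+\theta)T\max_j\beta_j^2/L\big).
\]
By Doob's inequality the second term tends to zero as $L\to\infty$. It does not depend on $\tau$, which proves the lemma.
\end{proof}

\end{document}
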